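\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{Conditional strategy equilibrium: a short existence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Bastianello and Ismail that every finite $n$-person game has a pure conditional strategy equilibrium when disagreement yields the worst payoff. The proof uses no induction and no auxiliary theorem. Two players solve one leader--follower problem, and all the others play arbitrary fixed actions.
\end{abstract}

\section{Introduction}\label{sec:intro}

A finite normal form game need not have a Nash equilibrium in pure strategies. \citet{bi2021} showed that pure equilibria do exist once each player may commit to a \textit{conditional strategy}, that is, a rule that selects her action as a function of everyone else's. The outcome must be consistent with all the rules. If no action profile is, the players are in \textit{disagreement} and receive the worst payoff.

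Their proof puts the players in a line and solves $n$ nested optimization problems by backward induction. We show that two levels of optimization are enough for every $n$. To see the idea, suppose that Ann, Bob and any number of friends must each choose between the seaside and the mountains. Assign a destination to each friend, in any way at all, and let each of them commit to it. Ann and Bob announce the following rules.
\begin{itemize}
\item Ann: ``If our friends keep to the plan, I do what suits me best given Bob's choice. Otherwise \textit{I go where Bob goes}.''
\item Bob: ``If our friends keep to the plan, I go to the seaside. Otherwise \textit{I go where Ann does not}.''
\end{itemize}
Here the seaside stands for whichever destination Bob prefers, given Ann's reaction. A friend who leaves the plan makes the two rules contradictory, and so cannot gain. Ann and Bob cannot move their friends, so their own deviations never activate the contradictory clauses. They face an ordinary leader--follower problem, in which both are already optimizing. Theorem~\ref{thm:existence} is proved by writing down this argument for arbitrary finite action sets.

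\subsection{A brief literature review}\label{sec:literature}

The existence theorem is Theorem 1 of \citet{bi2021}. The shortest earlier proof that we know of is due to \citet[Theorem 3.1]{gh2025}, who work in a nearly identical model and speak of reaction functions. They let the players move in sequence, take a pure Nash equilibrium of the resulting game of perfect information, and check that it translates into an equilibrium in reaction functions. The backward induction over all $n$ players is still needed. It is supplied by the theorem of \citet{kuhn1953} that finite games of perfect information have pure equilibria. Our proof dispenses with the extensive form, with Kuhn's theorem and with the translation.

Neither of our two ingredients is new. The leader--follower solution goes back to \citet{stackelberg1934}, and a conditional strategy facing a fixed action appears in the metagames of \citet{howard1971}. For $n=2$ our equilibrium is the one constructed by \citet{bi2021}. Deterrence by contradictory rules also appears in their paper. Their Theorem 4 has two players exclude all outcomes but one, under the hypothesis that both receive their highest payoff there. They also observe that every outcome can be supported with four or more players. \citet[Theorem 3.3]{gh2025} establish this when each player has at least two actions, and also for three players with at least three actions each.

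What we add is a way of combining the ingredients that works in every finite game. The two players use the contradiction only to fix \textit{the other players'} actions, and settle their own as leader and follower. This requires no special payoff configuration, and no separate constructions for two, three and more players.

Section~\ref{sec:definition} recalls the model and Section~\ref{sec:results} contains the proof. Section~\ref{sec:general} records two extensions that follow from the same argument.

\section{Definition of conditional strategy equilibrium}\label{sec:definition}

We use the model of \citet{bi2021}. Each player $i\in N=\{1,\dots,n\}$ has a finite non-empty action set $A_i$ and a utility function $u_i:A\to\mathbb{R}_+$, where $A=\times_{i\in N}A_i$. Her set of pure conditional strategies $S_i$ consists of all functions $s_i:A_{-i}\to A_i$, and $S=\times_{i\in N}S_i$.

We say that $a\in A$ \textit{obeys} $s_i$ if $a_i=s_i(a_{-i})$. A \textit{fixed point} of $s\in S$ is an action profile that obeys every $s_i$. The profile $s$ is an \textit{agreement} if it has a fixed point $a$ that every player weakly prefers to every other fixed point. In that case $U_i(s)=u_i(a)$, which does not depend on the choice of such an $a$. Otherwise $s$ is a \textit{disagreement} and $U_i(s)=0$. In particular, a profile with exactly one fixed point is an agreement.\footnote{The proof below is unchanged if only these profiles are counted as agreements.} The game $(S_i,U_i)_{i\in N}$ is the \textit{conditional extension} of $(A_i,u_i)_{i\in N}$.

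\begin{definition}
A profile $s\in S$ is a (pure) \textit{conditional strategy equilibrium} if $U_i(s)\geq U_i(s_i',s_{-i})$ for every $i\in N$ and every $s_i'\in S_i$.
\end{definition}

\section{Results}\label{sec:results}

\begin{theorem}[Existence]\label{thm:existence}
The conditional extension $(S_i,U_i)_{i\in N}$ of every finite $n$-person game has a pure conditional strategy equilibrium, which can be chosen to have a unique fixed point.
\end{theorem}

\begin{proof}
A lone player picks a best action, so let $n\geq2$. Renumber the players and rename their actions so that $A_1\supseteq A_2\supseteq\dots\supseteq A_n$. Write action profiles as $(x,y,z)$, where $z=(a_3,\dots,a_n)$ is the empty list if $n=2$. Fix any $z^*$ and choose
\[
b(y)\in\argmax_{x\in A_1}u_1(x,y,z^*)\quad\text{for each }y\in A_2,
\qquad
y^*\in\argmax_{y\in A_2}u_2(b(y),y,z^*).
\]
Let each player $k\geq3$ use the constant strategy $s_k\equiv z^*_k$, and define $s_1$ and $s_2$ by
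\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
 & $s_1(y,z)$ & $s_2(x,z)$\\ \hline
$z=z^*$ & $b(y)$ & $y^*$\\
$z\neq z^*$ & $y$ & any action in $A_2\setminus\{x\}$
\end{tabular}
\end{center}
The last entry exists because $z\neq z^*$ can occur only if $|A_2|\geq|A_3|\geq2$.

When $z\neq z^*$, obeying $s_1$ requires $x=y$ and obeying $s_2$ requires $x\neq y$. So $a^*=(b(y^*),y^*,z^*)$ is the only profile that obeys both. It is therefore the unique fixed point of $s$, and $U_i(s)=u_i(a^*)\geq0$ for all $i$.

If player $i$ deviates, she receives either $0$ or $u_i(a)$ for some $a$ that obeys every $s_j$ with $j\neq i$.
\begin{itemize}
\item If $i=1$, then $a=(x,y^*,z^*)$ for some $x$, and $u_1(a)\leq u_1(a^*)$ by the choice of $b(y^*)$.
\item If $i=2$, then $a=(b(y),y,z^*)$ for some $y$, and $u_2(a)\leq u_2(a^*)$ by the choice of $y^*$.
\item If $i\geq3$, then $a$ obeys $s_1$ and $s_2$, so $a=a^*$.
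\end{itemize}
Thus no deviation is profitable.
\end{proof}

The construction never consults $u_3,\dots,u_n$. It reads $|A_1||A_2|$ values of $u_1$ and $|A_2|$ values of $u_2$, however many players there are. For $n\geq3$ the equilibrium generally differs from the backward induction one. There, a deviation to a constant strategy always leaves a fixed point, whereas here players $3,\dots,n$ are deterred by the disagreement payoff itself.

\begin{remark}\label{rem:two}
In the equilibrium above, at most two players use non-constant strategies. This number cannot be lowered in general.
\end{remark}

Indeed, split four players into two pairs, and let each pair play its own game of matching pennies with payoffs $0$ and $1$. A profile with at most one non-constant strategy has exactly one fixed point, and in one of the pairs both strategies are constant. Let the loser in that pair switch to her other constant strategy. The new profile again has exactly one fixed point, and her opponent's action is unchanged, so her payoff rises from $0$ to $1$.

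\section{Extension to general action sets and utility functions}\label{sec:general}

The definitions of Section~\ref{sec:definition} also make sense for infinite sets of players and actions. Our proof needs only two of the action sets to be finite.

\begin{corollary}[General action sets]\label{cor:actions}
Let $(A_i,u_i)_{i\in N}$ be a game with an arbitrary set of players, $A\neq\emptyset$, and $u_i:A\to\mathbb{R}_+$ for all $i$. Suppose that two players have finite action sets, each with at least two elements. Then, for every action profile $z^*$ of the remaining players, there is a conditional strategy equilibrium with a unique fixed point in which those players play $z^*$ unconditionally.
\end{corollary}

\begin{proof}
Call the two players $1$ and $2$, with $|A_1|\geq|A_2|$, and rename actions so that $A_1\supseteq A_2$. Then $b$ and $y^*$ exist by finiteness, and the table is well defined because $|A_2|\geq2$. The verification in the proof of Theorem~\ref{thm:existence} uses nothing about any other player $k$ except $u_k\geq0$, so it applies unchanged.
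\end{proof}

The sequential construction does not give Corollary~\ref{cor:actions}. Take $A_1=A_2=\{0,1\}$, $A_3=[0,1)$ and $u_3(a)=a_3$. Whatever the order of moves, the sequential game has no pure Nash equilibrium, because player 3 can always raise her action.

Finally, we return to finite games and vary the way in which profiles of conditional strategies are evaluated.

\begin{corollary}[General utility functions]\label{cor:utility}
Let $(A_i,u_i)_{i\in N}$ be a finite game with real-valued utilities. Suppose that the functions $\tilde U_i:S\to\mathbb{R}\cup\{-\infty\}$ satisfy the following for every $i\in N$ and $s\in S$:
\begin{itemize}
\item[(i)] if $a$ is the unique fixed point of $s$, then $\tilde U_i(s)=u_i(a)$;
\item[(ii)] $\tilde U_i(s)\leq\min_{a\in A}u_i(a)$, or $\tilde U_i(s)\leq u_i(a)$ for some fixed point $a$ of $s$.
\end{itemize}
Then $(S_i,\tilde U_i)_{i\in N}$ has a pure Nash equilibrium with a unique fixed point.
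\end{corollary}

\begin{proof}
For $n=1$ this follows from (i). Otherwise take $s$ and $a^*$ as in the proof of Theorem~\ref{thm:existence}. By (i), $\tilde U_i(s)=u_i(a^*)$. The three cases in that proof show that every fixed point $a$ of $(s_i',s_{-i})$ satisfies $u_i(a)\leq u_i(a^*)$. Hence (ii) gives $\tilde U_i(s_i',s_{-i})\leq u_i(a^*)$.
\end{proof}

In \citet{gh2025}, a player values a profile at her favorite fixed point, or at $-\infty$ if there is none, so (i) and (ii) hold. Their equilibria must also have a fixed point that is best for all players, which is automatic when the fixed point is unique. Corollary~\ref{cor:utility} therefore proves their Theorem 3.1 as well.

\end{document}
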